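# On the Minimax Risk of Overcomplete Dictionary Learning at Low SNR: A Staircase of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $m\times p$ dictionary from $N$ noisy combinations of $s$ of its columns. Jung, Eldar and Görtz proved lower bounds on the minimax risk that grow as $1/\mathrm{SNR}$ and $1/\mathrm{SNR}^2$. We show that the correct exponent increases without bound as the dictionary becomes more overcomplete. Let $\lambda\le 1/2$ be the ratio of coefficient variance to noise variance, and let $q$ be the smallest even integer with $\binom{m+q-1}{q}>p(m-1)$. Away from the values of $p$ at which $q$ jumps, we prove a lower bound of order $\min\{r^2,\,p^3m/(Ns^2\lambda^q)\}$ on the ball of radius $r$ around any dictionary. The constant depends on neither the dimensions nor the sample size. Locally around a random dictionary, an explicit estimator attains the bound. If $m^{q-3}\ll p\ll m^{q-1}$ and $\lambda\to0$, the leading constants agree as well.

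## I. Introduction

Dictionary learning (DL) seeks a collection of vectors, called atoms, such that each observed signal is close to a combination of a few of them. In the standard model one observes
$$y_k=Dx_k+\sigma g_k,\qquad k=1,\dots,N, \tag{1}$$
where $D\in\mathbb R^{m\times p}$ is unknown, the $x_k$ are unobserved $s$-sparse vectors, and the $g_k$ are standard Gaussian. Let $\lambda$ be the variance of an active coefficient divided by $\sigma^2$. We ask how accurately $D$ can be estimated when $\lambda$ is small, regardless of computational cost.

*a) Prior Art.* Jung, Eldar and Görtz [1] studied the minimax risk $\varepsilon^*$ over a ball of radius $r$. Under a restricted isometry property (RIP), their Corollary III.2 and Theorem III.3 give, up to constants,
$$\varepsilon^*\gtrsim\min\Big\{r^2,\frac{p^2m}{Ns\lambda}\Big\},\qquad \varepsilon^*\gtrsim\min\Big\{\frac{r^2}{s},\frac{p^2m}{Ns^2\lambda^2}\Big\}. \tag{2}$$
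The second bound assumes Gaussian coefficients and $\lambda\le1/(18\sqrt{80})$. The method was extended to Kronecker dictionaries in [2]. Recent work treats the effect of atom separation in fixed dimensions [3], and the estimation of a common rotation of many atoms in the plane [4].

In orbit recovery, the dependence on a large noise level is governed by the first moment order that identifies the parameter [5]–[7]. This principle extends to other latent-variable models [8]. We borrow it, together with the Hermite expansion behind it. Combined with a parameter count, as in the Alexander–Hirschowitz theorem [9], it suggests our exponent when $m,p,s$ are fixed. It does not supply a replacement for (2). In [7, Thm. 2.7], for example, both the constants and the required noise level depend on the model and on the true parameter.

*b) Contribution.* We prove a lower bound that holds for every reference dictionary, every $N$ and all $\lambda\le1/2$, provided $s\le p/8$. Away from the jumps of $q$, its main term exceeds those in (2) by factors of order $(p/s)\lambda^{1-q}$ and $p\lambda^{2-q}$. Here $q\ge4$ whenever $p\ge m\ge3$. We then show that the bound is attained.

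The lower bound uses the matrix-weighted van Trees argument of Gill and Levit [10]; see [11] for a version on groups. The new ingredient is a determinantal prior, which lets the argument follow the level sets of a moment map with no assumption on their curvature or singularities. The upper bound combines leave-one-out distances, as in [12], with decoupling, as in [13, Sec. 5.5].

Section II formulates the problem, Section III states the results, and Section IV proves them. Standard tools, labelled (T1)–(T5), are stated in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Symmetric tensors of order $l$ on $\mathbb R^m$ form a space of dimension $M_l=\binom{m+l-1}{l}$. The traceless ones form a subspace $\mathcal H_l$ of dimension $h_l=M_l-M_{l-2}$, and $\Pi$ denotes orthogonal projection onto it. Positive constants $c,C$ depend only on $q$ unless stated otherwise.

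## II. Problem Formulation

### A. Basic Setup

Let $m\ge2$, and let $\mathcal D$ be the set of $m\times p$ matrices with unit columns $d_1,\dots,d_p$. All $x_k$ and $g_k$ in (1) are independent. Each $x_k$ is supported on a uniformly random $s$-subset of $\{1,\dots,p\}$. Its entries there are independent copies of $\sigma\sqrt\lambda\,\zeta$, where $\zeta$ has a known symmetric law whose moments $\mu_l=\mathbb E\zeta^l$ satisfy
$$\mu_2=1,\qquad \mu_{2l}\le(2l-1)!!\quad(l\ge1).$$
This covers both the Gaussian and the random-sign coefficients considered in [1]. The signal-to-noise ratio of [1] equals $s\lambda/m$. We rescale so that $\sigma=1$, and put
$$\theta=s/p,\qquad n=p(m-1)=\dim\mathcal D.$$

### B. The minimax risk

For known $D_0\in\mathcal D$ and $0<r\le2\sqrt p$, let $\mathcal X(D_0,r)=\{D\in\mathcal D:|D-D_0|<r\}$. As in [1], define
$$\varepsilon^*=\inf_{\widehat D}\ \sup_{D\in\mathcal X(D_0,r)}\mathbb E\,|\widehat D-D|^2 .$$
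For even $q$ we compare $\varepsilon^*$ with
$$\varepsilon_q=\frac{(q-1)!}{\mu_q^2}\cdot\frac{n}{N\theta^2\lambda^q}=\frac{(q-1)!}{\mu_q^2}\cdot\frac{p^3(m-1)}{Ns^2\lambda^q}. \tag{3}$$

### C. Lower bounds from moments

Put $S_l(D)=\sum_jd_j^{\otimes l}$. The odd moments of $Dx$ vanish. For even $L$, Lemma A.1 gives
$$\mathbb E(Dx)^{\otimes L}=\lambda^{L/2}\sum_{\mathcal P}c_{\mathcal P}\,\theta^{|\mathcal P|}\bigotimes_{b\in\mathcal P}S_{|b|}(D). \tag{4}$$
Here $\mathcal P$ runs over partitions of the $L$ tensor positions into blocks of even size, and the $c_{\mathcal P}$ do not depend on $D$. We write $c_L$ for the coefficient of the one-block partition.

Since $S_{l-2}$ is a trace of $S_l$, all moments of order below $q$ are functions of $S_{q-2}(D)$. That tensor has at most $M_{q-2}-1$ free entries, because its full trace is $p$. If $n\ge M_{q-2}$, some tangent directions of $\mathcal D$ are therefore invisible to these moments. We bound the Fisher information in those directions.

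Unlike [1], we do not reveal the supports to the estimator. Given the supports, second moments would already determine every $d_jd_j^T$.

## III. Lower Bounds on the Minimax Risk for DL

### A. Arbitrary Dictionaries

**Theorem III.1.** *Let $q\ge2$ be even, $n\ge M_{q-2}$, $s\le p/8$ and $\lambda\le1/2$. Put $\gamma=1-(M_{q-2}-1)/n$. For every $D_0\in\mathcal D$, $N\ge1$ and $0<\rho\le r$,*
$$\varepsilon^*\ge\frac{(\gamma-2\rho^2/p)_+^2}{(1+C\theta+C\lambda)/\varepsilon_q+C/\rho^2}. \tag{5}$$
*In particular, $\varepsilon^*\ge c\,\gamma^3\min\{r^2,\varepsilon_q\}$.*

No RIP or genericity is assumed. Consequently, no fixed power of $1/\mathrm{SNR}$ describes overcomplete DL, however well the dictionary is chosen.

### B. A converse

**Theorem III.2.** *Fix an even $q\ge4$ and $\eta\in(0,1)$. There are $c,C,m_0$, depending only on $q$ and $\eta$, with the following property. Let $p\ge m\ge m_0$ and $\alpha:=n/M_q\le1-\eta$. Draw the columns of $D_0$ independently and uniformly from the sphere. With probability at least $1-C/m$,*
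$$\varepsilon^*\le\min\Big\{r^2,\ \frac{1+\eta+C\lambda}{1-\alpha}\,\varepsilon_q\Big\} \tag{6}$$
*for all $s\le\min\{m,\sqrt p\}$, $\lambda\le1/2$, $r\le c/\sqrt{\log m}$ and $N\ge1$.*

Some restriction on $r$ is necessary. For $r>2$, the ball contains $D_0$ with one sign changed, and the risk does not tend to zero.

If also $s\log(ep/s)\le cm$, then with high probability the ball in Theorem III.2 satisfies the RIP hypothesis of [1]; see [13, Thm. 5.65]. That hypothesis therefore cannot yield a better bound in this range.

To describe the estimator, let the columns of $U_j$ be an orthonormal basis of $d_{0,j}^\perp$. For $\tau=(\tau_1,\dots,\tau_p)\in\mathbb R^n$ with $|\tau|\le r$, let $D[\tau]$ have columns $(1-|\tau_j|^2)^{1/2}d_{0,j}+U_j\tau_j$. Put $\bar S_l=\Pi S_l$. Let $\mathcal J$ be the Jacobian of $\bar S_q(D[\tau])$ at $\tau=0$, with pseudoinverse $\mathcal J^+$, and set $\Phi(\tau)=\mathcal J^+\bar S_q(D[\tau])$.

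**Algorithm 1.**

1. With $H_l$ the Hermite tensors of (T1), define statistics $Z_2,Z_4,\dots,Z_q$ of a sample recursively by
$$Z_l=\frac1{c_l}\Big(\text{sample mean of }\Pi H_l(y_k)-\sum_{|\mathcal P|\ge2}c_{\mathcal P}\,\Pi\bigotimes_{b\in\mathcal P}Z_{|b|}\Big). \tag{7}$$
To evaluate a product, split the sample into $q$ nearly equal parts and use a different part for each factor.
2. Compute $\widehat\Phi=\mathcal J^+Z_q/(\theta\lambda^{q/2})$ from the full sample.
3. Output $D[\widehat\tau]$, where $\widehat\tau$ is the fixed point of $\tau\mapsto\operatorname{Proj}_{\{|\tau|\le r\}}(\tau-\Phi(\tau)+\widehat\Phi)$.

The map in step 3 will be shown to be a contraction. Combining the two theorems determines the risk.

**Corollary III.3.** *In the setting of Theorem III.2:*

*(i) If $(1+\eta)M_{q-2}\le n\le(1-\eta)M_q$, then with probability at least $1-C/m$,*
$$\varepsilon^*\asymp\min\Big\{r^2,\frac{p^3m}{Ns^2\lambda^q}\Big\},$$
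*with constants depending only on $q$ and $\eta$.*

*(ii) If $m\to\infty$, $m^{q-3}\ll p\ll m^{q-1}$, $\lambda\to0$ and $\varepsilon_q\ll r^2\ll1/\log m$, then $\varepsilon^*/\varepsilon_q\to1$ in probability.*

For (i), note that $\gamma\ge\eta/2$. For (ii), take $\rho=r$ in (5), observe that $\gamma\to1$ and $\alpha,\theta\to0$, and let $\eta$ be arbitrarily small in (6).

The first three steps of the staircase are as follows.

| Approximate range of $p$ | Exponent $q$ | Constant in (3), Gaussian | Constant in (3), signs |
|---|---|---|---|
| $m$ to $m^3/4!$ | 4 | $2/3$ | $6$ |
| $m^3/4!$ to $m^5/6!$ | 6 | $8/15$ | $120$ |
| $m^5/6!$ to $m^7/8!$ | 8 | $16/35$ | $5040$ |

**Remark III.4.** The partial converse in the arXiv version of [1] (its Theorem III.4) is offered as evidence that the first bound in (2) is tight at low SNR. It does not hold as stated. For $D_0=I_p$, $s=1$, $r=0.1$, coefficients $\pm1$ and noise standard deviation $0.4$, it asserts $\limsup_N N\varepsilon^*=O(p^3)$. We show below that $\liminf_N N\varepsilon^*\ge cp^4$. The proof in [1] assigns exponentially small probability to the event that some noise entry exceeds $0.4$ in modulus, whereas this probability tends to one.

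## IV. Proof of the Main Results

The first two lemmas supply the prior and the information bound for Theorem III.1. The next two control the matrix $\mathcal J$ and the statistic $Z_q$ for Theorem III.2.

For a symmetric matrix field $V$, write $(\operatorname{div}V)_a=\sum_i\partial_iV_{ia}$.

**Lemma IV.1.** *Let $A(u)$, $u\in\mathbb R^n$, be a matrix with $n$ columns. Suppose each column is a vector of polynomials of degree at most $q$, divided by a positive polynomial of degree at most $q$. Let $P(u)$ be the orthogonal projection onto $\ker A(u)$.*

*For every $\rho>0$ there is a probability density $\pi$, compactly supported in $\{|u|<\rho\}$, such that $V=\pi P$ is smooth, $\operatorname{div}V=0$ wherever $\pi=0$, and*
$$\int_{\pi>0}\frac{|\operatorname{div}V|^2}{\pi}\le\frac{Cn^2}{\rho^2}.$$

*Proof. Constructing the prior:* Let $k$ be the maximal rank of $A$, and choose $k$ rows that are independent at some point. Let $w(u)\in\bigwedge^k\mathbb R^n$ be their exterior product, multiplied by all $n$ denominators. If $k=0$, take $w=1$. Then $w$ is a nonzero polynomial map of degree at most $qn$. Where $w\ne0$, the chosen rows span the row space, so
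$$P_{ab}=\langle e_a\wedge w,\ e_b\wedge w\rangle/|w|^2 .$$

Put $\Lambda=(2q+1)n$ and $t^2=\rho^2/(8\Lambda)$. Let $\Psi_0$ be $w(u)e^{-|u|^2/(2t^2)}$, normalized in $L^2$. Its entries are combinations of Hermite functions of degree at most $qn$. These are eigenfunctions of $-t^2\Delta+|u|^2/t^2$ with eigenvalues at most $\Lambda$. Hence
$$\int\Big(t^2|\nabla\Psi_0|^2+\frac{|u|^2}{t^2}|\Psi_0|^2\Big)\le\Lambda .$$

By Markov's inequality, at least half the mass of $|\Psi_0|^2$ lies in $\{|u|\le\rho/2\}$. Take a smooth cutoff with values in $[0,1]$ that equals one on this set, has compact support in $\{|u|<\rho\}$, and has gradient at most $4/\rho$. Multiply $\Psi_0$ by it and renormalize. The result $\Psi$ satisfies
$$\|\nabla\Psi\|_{L^2}\le Cn/\rho .$$

Set $\psi=|\Psi|$ and $\pi=\psi^2$. Then $V_{ab}=\langle e_a\wedge\Psi,e_b\wedge\Psi\rangle$ is smooth, and its first derivatives vanish where $\Psi=0$. Both $\psi$ and $\psi P$ are Lipschitz, since they are functions of $\Psi$ that are homogeneous of degree one and smooth away from zero. Their derivatives vanish almost everywhere on $\{\psi=0\}$, so we integrate over $\{\psi>0\}$ from now on.

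*Bounding the derivatives of $P$:* Locally, $\Psi/\psi=v_1\wedge\dots\wedge v_k$ for a smooth orthonormal frame of the row space. Both $|\partial_i(\Psi/\psi)|^2$ and $\frac12|\partial_iP|^2$ equal $\sum_a|P\partial_iv_a|^2$. Therefore
$$|\nabla\Psi|^2=|\nabla\psi|^2+\tfrac12\psi^2|\nabla P|^2. \tag{8}$$

*Bounding the divergence:* Let $\xi=\operatorname{div}P$. A pointwise comparison of $\xi$ with $\nabla P$ would lose a factor $\sqrt n$. We use instead the classical identity
$$\int(\operatorname{div}X)^2=\int\sum_{i,j}\partial_iX_j\,\partial_jX_i$$
for compactly supported Lipschitz vector fields. Apply it to each column of $\psi P$ and sum. Since $(\partial_jP)P=(I-P)\partial_jP$, we obtain
$$\int|P\nabla\psi+\psi\xi|^2=\int\Big(|P\nabla\psi|^2+2\psi\langle\nabla\psi,(I-P)\xi\rangle+\psi^2\sum_{i,j,a}\partial_iP_{ja}\,\partial_jP_{ia}\Big).$$
The last sum is at most $|\nabla P|^2$. Expanding the left side gives
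$$\int\psi^2|\xi|^2\le2\int\psi\langle\nabla\psi,(I-2P)\xi\rangle+\int\psi^2|\nabla P|^2 .$$
All terms are finite by the Lipschitz property, and $I-2P$ is orthogonal. Thus
$$\|\psi\xi\|_{L^2}\le2\|\nabla\psi\|_{L^2}+\|\psi\nabla P\|_{L^2}.$$
Finally, $(\operatorname{div}V)/\psi=2P\nabla\psi+\psi\xi$, and (8) completes the proof. ∎

Let $f$ be the density of one observation. In the next lemma, $\nabla$ is the spherical gradient with respect to an atom, and $\nabla_jf$ is the spherical gradient of $f$ in $d_j$.

**Lemma IV.2.** *Let $q\ge2$ be even, $s\le p/8$, $\lambda\le1/2$ and $D\in\mathcal D$. There are even polynomials $G_y$ on $\mathbb R^m$, of degree at most $q-2$, such that for every $j$,*
$$\int\frac{|\nabla_jf(y)-\nabla G_y(d_j)|^2}{f(y)}\,dy\le(1+C\theta+C\lambda)\,\frac{(m-1)\mu_q^2\theta^2\lambda^q}{(q-1)!}.$$
*The polynomial $G_y$ depends on $y$ and $D$, but not on $j$.*

*Proof.* We may assume $\lambda\le1/q$. For larger $\lambda$, the claim follows from the case $q=2$ by enlarging $C$. Put $k=q/2-1$ and $z=\sqrt\lambda\zeta$. Let $\phi$ be the standard Gaussian density. Write $\|F\|_f^2=\int|F|^2/f$, and define $\|F\|_\phi$ likewise.

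We identify a measure with the operator of convolution by it. Let $T_d$ be the law of $zd$. Let $E_l$ be the $l$th elementary symmetric polynomial in $T_{d_1},\dots,T_{d_p}$, and let $E_l^{(j)}$ be the same with $T_{d_j}$ omitted. The density at sparsity $l$ is $f_l=\binom pl^{-1}E_l\phi$. Thus $f=f_s$ and
$$\nabla_jf=\tbinom ps^{-1}E_{s-1}^{(j)}\,\nabla(T_d\phi)\big|_{d=d_j}. \tag{9}$$

*A comparison inequality:* By Jensen's inequality,
$$T_d\phi(y)=\phi(y)\,\mathbb Ee^{z\langle d,y\rangle-z^2/2}\ge e^{-\lambda/2}\phi(y).$$
Adding a random element to a random support therefore gives $f_{l-1}\le e^{\lambda/2}f_l$. Define
$$\Omega_i=\tbinom ps^{-1}\sum_{l=i}^{s-1}2^lE_{s-1-l},\qquad \omega_i=\sum_{l\ge i}2^l\vartheta^{l+1},\qquad\vartheta=\frac{e^{\lambda/2}s}{p-s}<\frac15 .$$
Since $\binom p{s-1-l}/\binom ps\le(s/(p-s))^{l+1}$, the measure $\Omega_i$ has mass at most $\omega_i$, and $\Omega_i\phi\le\omega_if$.

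If $-\Omega_i\le\nu\le\Omega_i$, Cauchy–Schwarz gives $|\nu F|^2\le(\Omega_i\phi)\,\Omega_i(|F|^2/\phi)$. Dividing by $f$ and integrating yields
$$\|\nu F\|_f\le\omega_i\|F\|_\phi . \tag{10}$$
Here $\omega_0\le\theta(1+C\theta+C\lambda)$, and $\omega_i\le C\theta^2$ for $i\ge1$.

*Separating the $j$th atom:* The formal series $E(t)=\sum E_lt^l$ and $E^{(j)}(t)=\sum E_l^{(j)}t^l$ satisfy $E=(1+tT_{d_j})E^{(j)}$. Equivalently,
$$E^{(j)}=\frac{E}{1+t}-\frac t{1+t}(T_{d_j}-1)E^{(j)}.$$
Iterating $k$ times gives
$$E^{(j)}=\sum_{i<k}\frac{(-t)^i}{(1+t)^{i+1}}(T_{d_j}-1)^iE+\frac{(-t)^k}{(1+t)^k}(T_{d_j}-1)^kE^{(j)} .$$
In the $i$th scalar factor, $0\le i\le k$, the coefficient of $t^l$ vanishes for $l<i$ and has modulus at most $2^l$. Also $0\le E_l^{(j)}\le E_l$. Extracting the coefficient of $t^{s-1}$ and using (9), we find
$$\nabla_jf=\sum_{i=0}^k\nu_i\,\nabla F_i(d_j),\qquad F_i(d)=\frac{(T_d-1)^{i+1}\phi}{i+1},$$
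with $-\Omega_i\le\nu_i\le\Omega_i$. Among these measures, only $\nu_k$ depends on $j$.

*Hermite expansion:* Define $a_{il}$ by $(\mathbb Ee^{tz}-1)^{i+1}=\sum_la_{il}t^{2l}$. Then $a_{il}=0$ for $l\le i$, and the moment assumption gives
$$0\le a_{il}\le\big((i+1)\lambda/2\big)^l/l! .$$
Taking Fourier transforms in $y$ verifies the following expansion and its termwise derivative in $d$:
$$F_i(d)=\frac{\phi}{i+1}\sum_la_{il}\langle H_{2l},d^{\otimes2l}\rangle .$$
Let $\bar F_i$ be the part with $l\le k$, so that $\bar F_k=0$. The derivative of $d^{\otimes2l}$ along a unit tangent vector has squared norm $2l$. By (T1) and $(k+1)\lambda\le1/2$,
$$\|\nabla(F_i-\bar F_i)\|_\phi^2=\frac{m-1}{(i+1)^2}\sum_{l>k}2l\,(2l)!\,a_{il}^2\le(m-1)\sum_{l>k}2l\big((k+1)\lambda\big)^{2l}\le C(m-1)\lambda^q .$$
For $i=0$, the first term has $a_{0,k+1}=\lambda^{q/2}\mu_q/q!$. In that case the squared norm is at most $(1+C\lambda^2)(m-1)\mu_q^2\lambda^q/(q-1)!$.

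Set $G_y(d)=\sum_{i<k}(\nu_i\bar F_i(d))(y)$. The triangle inequality and (10) give the claim. ∎

We turn to the converse. By Lemma A.2, $\mathcal J=\kappa B$, where $\kappa^2\ge q-C/m$ and $B=[B_1,\dots,B_p]$. Each block $B_j:\mathbb R^{m-1}\to\mathcal H_q$ is an isometry that depends only on $d_{0,j}$, once $U_j$ is chosen as a measurable function of $d_{0,j}$. Put $\Gamma=B^TB$.

**Lemma IV.3.** *Fix an even $q\ge4$ and $\delta>0$. Let $D_0$ have independent uniform columns, with $p\ge m\ge m_0$ and $\alpha=n/M_q\le1-2\delta$. With probability at least $1-C/m$, the matrix $\Gamma$ is invertible and*
$$\operatorname{tr}\Gamma^{-1}\le\frac n{1-\alpha-\delta},\qquad\|\Gamma^{-1}\|\le C\log m,\qquad|\bar S_l(D_0)|^2\le2p\quad(l=2,4,\dots,q).$$
*Here $C$ and $m_0$ depend on $q$ and $\delta$.*

*Proof.* By (T2), the vectors $\Pi d_{0,j}^{\otimes l}$ are centred, with norm at most one and covariance at most $I/h_l$. The cross terms in $|\bar S_l(D_0)|^2$ thus have a sum with mean zero and variance at most $2p^2/h_l$. Chebyshev's inequality proves the last claim.

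Again by (T2), $\mathbb EB_jB_j^T=\beta I$ with $\beta=(m-1)/h_q$. For large $m$,
$$\beta\le Cm^{-3},\qquad p\beta\le\alpha+\delta/4\le1,\qquad p\le m^{q-1}.$$
For a fixed $W\succeq0$, the quantity $\operatorname{tr}(B_j^TWB_j)$ is a nonnegative even polynomial of degree at most $2q$ in $d_{0,j}$. Hence (T3) gives
$$\|\operatorname{tr}(B_j^TWB_j)\|_{L^t}\le C_{q,t}\,\beta\operatorname{tr}W. \tag{11}$$

Divide the atoms into $K=\lceil K_0\log m\rceil$ groups of size at most $2p/K$, with $K_0$ chosen below. For a group $J$, let $B_J$ collect its blocks. Let $Q=Q_J$ project onto the orthogonal complement of the ranges of all $B_i$ with $i\notin J$. We claim that, with probability at least $1-Cm^{-2}$,
$$B_J^TQB_J\succeq(1-\alpha-\delta)I. \tag{12}$$

Suppose (12) holds for all groups. Then $B$ is injective, since $Bv=0$ implies $Q_JB_Jv_J=0$. The diagonal blocks of $\Gamma^{-1}$ are $(B_J^TQ_JB_J)^{-1}$, which gives the trace bound. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so $\|\Gamma^{-1}\|\le K/\delta$. It remains to prove the claim.

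*Diagonal blocks:* By (T2), $\mathbb EQ=aI$ with $a\ge1-p\beta$. Fix $j\in J$. Consider the Doob martingale of $B_j^TQB_j$ obtained by conditioning on atom $j$ and then revealing the atoms outside $J$ one at a time. It starts at $aI$.

For $i\notin J$, the matrix $Q_{J\cup\{i\}}$ does not depend on atom $i$. The difference $W_i=Q_{J\cup\{i\}}-Q$ is a projection of rank less than $m$, independent of atom $j$. The $i$th increment is therefore a difference of two conditional expectations of $B_j^TW_iB_j$. By (11), its Frobenius norm has $L^t$ norm at most $2C_{q,t}m\beta$.

Apply (T4) with $t=2q+2$ to get
$$\big\|\,|B_j^TQB_j-aI|\,\big\|_{L^t}\le C\sqrt p\,m\beta\le Cm\sqrt\beta\le Cm^{-1/2}.$$
By Markov's inequality and a union bound, all these blocks are at least $(1-\alpha-\delta/2)I$, with probability at least $1-Cm^{-2}$.

*Off-diagonal blocks:* Condition on $Q$ and fix a splitting $J=J_1\sqcup J_2$. We apply (T5) three times. In these steps $C$ depends only on $q$, provided $m$ is large enough that $K\log m\le m$.

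1. The summands $B_iB_i^T$, $i\in J_1$, give $\|B_{J_1}\|^2\le C\log m$.

2. Fix $j\in J_2$ and condition on $B_j$. The summands $B_j^TQB_iB_i^TQB_j$, $i\in J_1$, have total mean of norm at most $2/K$. By (11), each has norm at most $1/m$, except with probability $Cm^{-5q}$. Replacing larger summands by zero only decreases the mean. Thus $\|B_{J_1}^TQB_j\|^2\le C/K$, except with probability $Cm^{-4q}$.

3. Condition on $B_{J_1}$. The summands $B_{J_1}^TQB_jB_j^TQB_{J_1}$, $j\in J_2$, have total mean of norm at most $2\|B_{J_1}\|^2/K$. Truncate them at the level found in step 2. This gives $\|B_{J_1}^TQB_{J_2}\|^2\le C(\log m)/K\le C/K_0$.

The total failure probability is at most $Cm^{-3q}$. Choose $K_0$ so that the last bound is at most $(\delta/16)^2$.

The off-diagonal part $O$ of $B_J^TQB_J$ is four times the average, over all splittings, of $B_{J_1}^TQB_{J_2}$ padded with zeros. Each such matrix has norm at most $p$. By convexity, $\mathbb E(\|O\|-\delta/4)_+\le Cpm^{-3q}$. Hence $\|O\|\le\delta/2$ with the required probability, and (12) follows. ∎

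**Lemma IV.4.** *Let $p\ge m\ge m_0(q)$, $N\ge m$, $s\le\min\{m,\sqrt p\}$ and $\lambda\le1/2$. Suppose $|\bar S_l(D)|\le2q\sqrt p$ for $l=2,4,\dots,q$. Then*
$$\mathbb EZ_q=\theta\lambda^{q/2}\bar S_q(D),\qquad\|\operatorname{Cov}Z_q\|\le(1+C\lambda+Cm^{-1/2})\frac{q!}{\mu_q^2N}.$$

*Proof.* Since $DD^T=(p/m)I+\bar S_2(D)$, the hypotheses imply
$$\theta\,|\bar S_l(D)|\le C,\qquad\theta\|D\|^2\le C. \tag{13}$$

We first show that
$$\mathbb E\langle W,(Dx)^{\otimes i}\rangle^2\le C\lambda^i|W|^2\qquad(W\in\mathcal H_i,\ 1\le i\le q). \tag{14}$$
Use (4) with $L=2i$, regarding each term as an operator from the first $i$ positions to the last $i$. This operator is a tensor product over the blocks, which are of two kinds.

- A block inside one half may be replaced by $\bar S_{|b|}$, because $W$ is symmetric and traceless.
- A block meeting both halves contributes $\sum_jd_j^{\otimes a}(d_j^{\otimes a'})^T$ with $a,a'\ge1$. Its norm is at most $\|D\|^2$. Indeed, the Gram matrix of the $d_j^{\otimes a}$ is an entrywise power of the correlation matrix $D^TD$, so its norm is at most $\|D\|^2$ by the Schur product theorem.

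Every block carries a factor $\theta$, so (13) proves (14).

Now let $W\in\mathcal H_l$. Fixing $l-i$ of its indices gives a tensor in $\mathcal H_i$. The shift formula and orthogonality in (T1), together with (14), yield
$$\mathbb E\langle W,H_l(y)\rangle^2\le(l!+C\lambda)|W|^2. \tag{15}$$

We prove the lemma for each $l=2,4,\dots,q$ by induction. All subsamples in the recursion have size at least $cN$. By Lemma A.1 and $\theta\le m^{-1/2}$, we have $c_l=\mu_l+O(m^{-1/2})$.

The factors in each product in (7) are independent. Moreover, $\mathbb EH_l(y)=\mathbb E(Dx)^{\otimes l}$ and $\Pi(X\otimes X')=\Pi(\Pi X\otimes\Pi X')$. The formula for the mean therefore follows from (4).

By (13) and the induction hypothesis, each factor has a mean $z_b$ with $|z_b|\le C\lambda$ and a covariance $\Sigma_b$ with $\|\Sigma_b\|\le C/N$. The covariance of their product is
$$\bigotimes_b(\Sigma_b+z_bz_b^T)-\bigotimes_bz_bz_b^T .$$
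There are at least two factors, so its norm is at most $C(\lambda^2+1/N)/N$. Combining this with (15), by the triangle inequality for standard deviations, completes the induction. ∎

We now assemble the proofs.

*Proof of Theorem III.1.* For $u=(u_1,\dots,u_p)\in\mathbb R^n$, put
$$d_j(u)=\frac{d_{0,j}+U_ju_j}{\sqrt{1+|u_j|^2}},\qquad\tau_j(u)=U_j^Td_j(u)=\frac{u_j}{\sqrt{1+|u_j|^2}} .$$
The map $u\mapsto D(u)$ is 1-Lipschitz, so it sends $\{|u|<\rho\}$ into $\mathcal X(D_0,r)$.

Let $A(u)$ be the Jacobian of $S_{q-2}(D(u))$. Its columns have denominators $(1+|u_j|^2)^{q/2}$ and numerators of degree at most $q$. Take $P,\pi,V$ from Lemma IV.1. As noted in Section II-C, $A$ has rank at most $M_{q-2}-1$, so $\operatorname{tr}P\ge\gamma n$.

The Jacobian $\tau'$ is symmetric. Its $j$th block has the eigenvalue $(1+|u_j|^2)^{-1/2}$ with multiplicity $m-2$, and $(1+|u_j|^2)^{-3/2}$ once. For $|u|<\rho$, it follows that
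$$\operatorname{tr}(P\tau')\ge\gamma n-\operatorname{tr}(I-\tau')\ge\gamma n-\tfrac{m+1}2\rho^2\ge n(\gamma-2\rho^2/p). \tag{16}$$

If $G$ is an even polynomial of degree at most $q-2$, then $\sum_jG(d_j)$ is a linear function of $S_{q-2}(D)$ on $\mathcal D$. Hence $P\nabla_u\sum_jG(d_j(u))=0$. At a given $u$, apply this to the polynomial $G_y$ of Lemma IV.2, with its coefficients held fixed. Writing $f_u$ for the density under $D(u)$, we get
$$|P\nabla_uf_u(y)|^2\le\sum_j|\nabla_jf(y)-\nabla G_y(d_j)|^2 .$$
Scores have mean zero, so the joint density $L_u$ of the sample satisfies
$$\mathbb E_u|P\nabla_u\log L_u|^2\le(1+C\theta+C\lambda)\,n^2/\varepsilon_q. \tag{17}$$

Let $\widehat D$ have finite worst-case risk $R$, and put $\widehat\tau_j=U_j^T\widehat d_j$. Then $\mathbb E_u|\widehat\tau-\tau(u)|^2\le R$. Integration by parts in $u$ gives
$$\int\pi\operatorname{tr}(P\tau')\,du=\iint\langle\widehat\tau-\tau,\operatorname{div}(L_uV)\rangle\,du\,dY=\int\pi\,\mathbb E_u\Big\langle\widehat\tau-\tau,\ \frac{\operatorname{div}V}\pi+P\nabla_u\log L_u\Big\rangle du .$$
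Apply Cauchy–Schwarz. The cross term between $\operatorname{div}V/\pi$ and the score vanishes, so (16), (17) and Lemma IV.1 give
$$n^2(\gamma-2\rho^2/p)_+^2\le R\Big(\frac{Cn^2}{\rho^2}+(1+C\theta+C\lambda)\frac{n^2}{\varepsilon_q}\Big).$$
This is (5). For the last assertion, take $\rho^2=\gamma r^2/16$ and use $r^2\le4p$. ∎

*Proof of Theorem III.2.* The constant estimator $D_0$ has risk at most $r^2$, so we may assume $\varepsilon_q<r^2\le1/4$. Since $(q-1)!/\mu_q^2\ge1/q$ and $\lambda^{-q}\ge q$, we have $\varepsilon_q\ge n/N$. Thus $N\ge m$.

Work on the event of Lemma IV.3 with $\delta=\eta^2/20$. Every $D\in\mathcal X(D_0,r)$ equals $D[\tau]$ for some $|\tau|\le r$. It also satisfies
$$|\bar S_l(D)|\le\sqrt{2p}+l\sum_j|d_j-d_{0,j}|\le2q\sqrt p,$$
so Lemma IV.4 applies.

For $|\tau_j|\le1/2$, the second derivative of $\tau_j\mapsto d_j^{\otimes q}$ has norm at most $C$ as a bilinear map. Since $\Phi'(0)=I$, we have for all $v$ and $|\tau|\le r$,
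$$|(\Phi'(\tau)-I)v|\le C\|\mathcal J^+\|\sum_j|\tau_j||v_j|\le Cr\sqrt{\log m}\,|v|\le\delta|v|,$$
provided $c$ is small enough. The map in step 3 of Algorithm 1 is therefore a $\delta$-contraction. Its fixed point and the true parameter $\tau$ satisfy
$$|\widehat\tau-\tau|\le\delta|\widehat\tau-\tau|+|\widehat\Phi-\Phi(\tau)| .$$

The map $\tau\mapsto D[\tau]$ is $(1-r^2)^{-1/2}$-Lipschitz. Also $\mathbb E\widehat\Phi=\Phi(\tau)$ and $|\mathcal J^+|^2=\kappa^{-2}\operatorname{tr}\Gamma^{-1}$. Consequently,
$$\mathbb E|D[\widehat\tau]-D|^2\le\frac{\|\operatorname{Cov}Z_q\|\operatorname{tr}\Gamma^{-1}}{(1-r^2)(1-\delta)^2\kappa^2\theta^2\lambda^q}\le\frac{(1+C\lambda+Cm^{-1/2})\,\varepsilon_q}{(1-r^2)(1-\delta)^2(1-\alpha-\delta)} .$$
We have $1-\alpha-\delta\ge(1-\alpha)(1-\eta/20)$. Taking $c$ small and $m_0$ large gives (6). ∎

*Proof of the claim in Remark III.4.* Here $\lambda=6.25$ and $s=1$. Thus $f\ge e^{-\lambda/2}\phi$ and $\nabla_jf=p^{-1}\nabla F_0(d_j)$, with $a_{0l}=\lambda^l/(2l)!$ for $l\ge1$. The Hermite computation in Lemma IV.2 gives
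$$\int|\nabla_jf|^2/f\le(m-1)\,p^{-2}e^{\lambda/2}\lambda\sinh\lambda .$$
Use this in place of Lemma IV.2 in the proof of Theorem III.1, with $q=2$ and $\rho=r$. It yields $\liminf_NN\varepsilon^*\ge c\,np^2$, and $n=p(p-1)$. ∎

## V. Conclusion

At low SNR, the exponent in the local minimax risk of DL is set by overcompleteness. It increases by two each time $p(m-1)$ passes one of $M_4,M_6,\dots$. Between these thresholds, the lower bound of order $\min\{r^2,\,p^3m/(Ns^2\lambda^q)\}$ holds for every reference dictionary and is attained for typical ones. Well inside each step, as $\lambda\to0$, the leading constant is $(q-1)!/\mu_q^2$.

The two bounds do not match uniformly as $n$ approaches a threshold. The converse also leaves open the range $\sqrt p<s\le m$, which occurs only on the first step, and radii between $c/\sqrt{\log m}$ and a constant.

## Appendix A: Technicalities

**Lemma A.1.** *For even $L\le2q$ and $p\ge q$, the expansion (4) holds with $|c_{\mathcal P}|\le C$ and $|c_L-\mu_L|\le C\theta$.*

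*Proof.* Let $\mathcal Q$ be the partition recording which of $j_1,\dots,j_L$ coincide, and put $k=|\mathcal Q|$. The moment $\mathbb E\,x_{j_1}\cdots x_{j_L}$ vanishes unless all blocks are even. In that case it equals
$$\lambda^{L/2}\,\frac{\binom sk}{\binom pk}\prod_{b\in\mathcal Q}\mu_{|b|}.$$
The ratio of binomial coefficients is at most $\theta^k$, with equality for $k=1$.

By Möbius inversion, the sum of $d_{j_1}\otimes\dots\otimes d_{j_L}$ over tuples with pattern $\mathcal Q$ is a combination of the tensors $\bigotimes_{b\in\mathcal P}S_{|b|}$ over coarsenings $\mathcal P$ of $\mathcal Q$. The coefficients are bounded in terms of $L$, and that of $\mathcal P=\mathcal Q$ is one. Proper coarsenings have fewer blocks, which gives both estimates. ∎

**Lemma A.2.** *Let $q\ge4$, let $d,v$ be orthonormal, and let $X=\frac{d}{dt}(d+tv)^{\otimes q}\big|_{t=0}$. Then $\kappa=|\Pi X|$ does not depend on $d,v$, and $q-C/m\le\kappa^2\le q$.*

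*Proof.* The first claim follows from rotation invariance. We have $|X|^2=q$ and $|\operatorname{tr}X|^2=q-2$, where $\operatorname{tr}$ contracts one pair of indices. The tensor $X-\Pi X$ is the symmetrization of $I\otimes Y$ for some symmetric $Y$. Hence
$$|X-\Pi X|^2=\langle\operatorname{tr}X,Y\rangle\le\sqrt q\,|Y|.$$
The left side is also the average inner product of $I\otimes Y$ with its index permutations. Each such inner product is $m|Y|^2$, $|Y|^2$ or $|\operatorname{tr}Y|^2$, and the first case has frequency $1/\binom q2$. Thus $|Y|\le C/m$, and the claim follows. ∎

We also use the following standard facts.

**(T1) Hermite tensors** [14]. Define symmetric tensors $H_l$ by $e^{\langle v,y\rangle-|v|^2/2}=\sum_l\langle H_l(y),v^{\otimes l}\rangle/l!$. For standard Gaussian $g$, different orders are orthogonal. For symmetric $W$,
$$\mathbb E\langle W,H_l(g)\rangle^2=l!\,|W|^2,\qquad\langle W,H_l(v+g)\rangle=\sum_i\tbinom li\langle W,v^{\otimes i}\otimes H_{l-i}(g)\rangle .$$

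**(T2) Irreducibility.** The group $O(m)$ acts irreducibly on $\mathcal H_l$. Hence a symmetric operator commuting with the action is scalar, and for $l\ge1$ there is no nonzero invariant vector.

**(T3) Moment comparison.** If $F$ is a polynomial of degree at most $2q$, then $\|F(g)\|_{L^t}\le C_{q,t}\|F(g)\|_{L^1}$ for $t\ge1$ [14]. For even $F$, the same holds under the uniform law on the sphere: homogenize $F$ and use the independence of $|g|$ and $g/|g|$.

**(T4) Burkholder's inequality** [15]. Martingale differences $X_i$ in a Hilbert space satisfy $\|\sum X_i\|_{L^t}\le C_t(\sum\|X_i\|_{L^t}^2)^{1/2}$ for $t\ge2$.

**(T5) Matrix Chernoff bound** [16, Thm. 1.1]. Let $X_i$ be independent positive semidefinite $h\times h$ matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i\|\le\mu$. Then
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le h\,(e\mu/t)^{t/R}\qquad(t\ge e\mu).$$
In particular, if $h\le m^q$, then $\|\sum X_i\|\le C(\mu+R\log m)$ with probability at least $1-m^{-4q}$.
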